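# Out-of-Distribution Prediction Sets at the In-Distribution Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set for out-of-distribution (OOD) data should cover the label on every plausible target domain, and it should be small. We determine how many source examples are needed to learn such a set. Our targets arise by mixing $k$ sources, transporting the mixture under an arbitrary cost, and perturbing the result in $f$-divergence. Selecting one predictor from a class can fail in this setting, even at VC dimension one. We prove that averaging the selections over random subsamples always succeeds. For VC dimension $d$, $O\big((d+\log(k/\delta))/(\beta\epsilon^2)\big)$ examples per source give the nominal coverage and a size within $\epsilon$ of the best valid predictor in the class. Here $\beta$ is the miscoverage level after the $f$-divergence correction. The bound does not depend on the transport cost, its radius or the dimension of the data, and it is necessary even without any shift. The underlying inequality also gives the optimal agnostic rate for adversarially robust classification, and the minimax rate of stochastic convex optimization in every normed space.

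## 1 Introduction

Learned models are often deployed on data that differ from their training data. A diagnostic system built in a few hospitals will meet other patients and other scanners. When errors are costly, it should report a set of labels that contains the truth with probability at least $1-\alpha$, and this promise should survive the change of domain.

Zou and Liu (2024), extending Cauchois et al. (2024), obtain such a guarantee for all targets within a given $f$-divergence of the convex hull of several sources. They fix a nonconformity score and raise its threshold. Two problems remain. First, coverage alone does not make a set useful, so we would like to *learn* the smallest valid set. Second, a new scanner moves data outside the support of the sources, and $f$-divergences cannot tell a small move of this kind from a large one. Transport costs can. However, existing bounds for learning under transport shifts need assumptions on the geometry, or on the regularity of the model, that ordinary learning does not need.

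We show that these assumptions can be dropped. Our main tool is a generalization inequality for bagging (Theorem 6). Run any learning rule on random subsamples and average its outputs. The **worst-case** risk of the average is then at most the worst-case training risk plus a term governed by the **ordinary** Rademacher complexity of the class. This has three consequences.

- **Prediction sets.** We learn valid sets of nearly minimal size from the same number of examples that is necessary without shift, with no logarithmic gap in any parameter (Theorems 8 and 9).
- **Robust learning.** Every bounded loss class satisfies its usual Rademacher bound under every transport shift (Corollary 10). For adversarial perturbations, a deterministic classifier attains robust risk $R^\star+O(\sqrt{R^\star\Delta}+\Delta)$, where $R^\star$ is the best robust risk in the class and $\Delta=(d+\log(1/\delta))/m$ (Theorem 11).
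- **Convex optimization.** In every geometry, stochastic convex optimization has the same minimax rate as stochastic linear optimization, up to a factor of 16 (Theorem 12).

We review earlier work in §2 and set up the problem in §3. In §4 we show that selection fails, and in §5 we construct and analyze the bagged predictor. Further consequences appear in §6, followed by a discussion in §7 and a conclusion in §8. Appendix A contains the proofs.

## 2 Related Works

**Prediction sets.** Scott and Nowak (2006) and Gao et al. (2025) learn small sets from VC classes when there is no shift. Gendler et al. (2022) and Aolaritei et al. (2025) calibrate a given score against adversarial and Lévy–Prokhorov shifts. Yang and Jin (2026) cover all mixtures of several sources and prove asymptotic optimality when the conditional densities are estimated consistently. Our size guarantee holds in finite samples, for all distributions, and beyond the convex hull.

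**Robust learning.** Lee and Raginsky (2018) bound the excess Wasserstein-robust risk through covering numbers in the supremum norm, which are infinite for any infinite class of indicators. Later bounds (Gao 2023; Le and Malick 2025) also impose regularity conditions. Aigner-Horev, Rosenberg, and Weiss (2026) treat VC classes under Cressie–Read divergences.

For adversarial perturbations, Montasser, Hanneke, and Srebro (2019) prove that VC classes are learnable, but only improperly, with a bound that can be exponential in $d$. Attias and Hanneke (2023) extend this to regression. Montasser (2026) obtains a bound linear in $d$ by bagging robust empirical risk minimizers, and we take the idea of bagging robust minimizers from that work. To our knowledge, the optimal agnostic rate was not known for adversarial perturbations, and no bound in terms of the ordinary Rademacher complexity was known for general transport costs. Without perturbations, the optimal agnostic rate is due to Mathiasen, Qian, and Zhivotovskiy (2026).

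**Bagging and convex learning.** Bagging (Breiman 1996) is an optimal realizable PAC learner (Larsen 2023) and stabilizes any bounded algorithm (Soloff, Barber, and Willett 2024). In stochastic convex optimization, empirical risk minimization can fail (Shalev-Shwartz et al. 2010), and its sample complexity depends on the dimension (Feldman 2016; Carmon, Livni, and Yehudayoff 2024). Mirror descent avoids this dependence, but its rate is governed by martingale type (Srebro, Sridharan, and Tewari 2011). The statistical lower bounds involve only Rademacher averages (Sridharan 2012). Theorem 12 closes this gap.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$, and $\mathcal{CH}$ denotes the convex hull. The letter $C$ is an absolute constant that may change between lines. The $\sigma_i$ are independent uniform signs, and $\mathbb E_{A\subseteq I}$ averages uniformly over all subsets of $I$. For a class $\mathcal H$ of functions, let
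$$\mathfrak R_{\mathcal H}(n)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih(z_i).$$
This quantity is nondecreasing in $n$ and is unchanged by taking convex hulls. For a $\{0,1\}$-valued class of VC dimension at most $d$, where $d\ge1$, chaining gives $\mathfrak R_{\mathcal H}(n)\le C\sqrt{dn}$ (Dudley 1978). As usual, we assume that the suprema and approximate optimizers below can be taken measurable. This is automatic on countable spaces.

### 3.1 Out-of-Distribution Generalization

Let $S_1,\dots,S_k$ be unknown source distributions on $\mathcal Z=\mathcal X\times\mathcal Y$. A *cost* is any known function $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ with $c(z,z)=0$. We absorb the transport radius into $c$ and define
$$\mathcal Q=\big\{\text{law of }Z' : Z\sim S\text{ for some }S\in\mathcal{CH}(S_1,\dots,S_k),\ \ \mathbb E\,c(Z,Z')\le1\big\}.$$
Given an $f$-divergence $D_f$ and $\rho\ge0$, the set of targets is
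$$\mathcal T=\{T: D_f(T\Vert Q)\le\rho\text{ for some }Q\in\mathcal Q\}.$$
For $h:\mathcal Z\to[0,1]$, the *worst-case risk* is $R(h)=\sup_{Q\in\mathcal Q}\mathbb E_Qh$.

We observe independent examples $Z_{ji}\sim S_j$ for $j\in[k]$ and $i\in[m]$, where $m$ is even. We call $(Z_{1i},\dots,Z_{ki})$ the $i$-th *row*. For nonempty $A\subseteq[m]$, we define $\widehat R_A$ in the same way as $R$, with each $S_j$ replaced by the empirical distribution of $(Z_{ji})_{i\in A}$.

### 3.2 Prediction Sets and Their Size

We identify a possibly randomized set predictor $\mathcal C$ with its *exclusion function* $h(x,y)=\mathbb P(y\notin\mathcal C(x))$. The randomization is independent of the test example. Fix a probability measure $\nu$ on $\mathcal Y$, such as normalized counting or Lebesgue measure, and let
$$\mathrm{vol}_h(x,y)=\int\big(1-h(x,y')\big)\,\nu(dy').$$

**Definition 1.** A predictor $h$ is *valid* if $\mathbb E_Th\le\alpha$ for all $T\in\mathcal T$. Its *size* is $\mathrm{Size}(h)=R(\mathrm{vol}_h)$.

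Let $\mathfrak C$ be a class of deterministic set predictors whose graphs $\{(x,y):y\in\mathcal C(x)\}$ have VC dimension at most $d$. Let $\mathrm{OPT}$ be the infimum of the size over the valid members of $\mathfrak C$ and the trivial predictor $\mathcal C\equiv\mathcal Y$. We ask:

> *Can the data identify a valid member of $\mathfrak C$? If not, can we still learn a valid predictor of size close to $\mathrm{OPT}$, from no more examples than would be needed without shift?*

The first answer is **no** (§4) and the second is **yes** (§5).

## 4 Selection Fails in the OOD Setting

The natural method chooses the smallest member of $\mathfrak C$ that is valid for the empirical sources. The next example, adapted from Montasser, Hanneke, and Srebro (2019), defeats this method and every other selection rule. It uses one source, no $f$-divergence perturbation, and a Wasserstein ball on the real line.

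**Proposition 2.** *Let $\alpha\le1/4$, $\mathcal X=\mathbb R$ and $\mathcal Y=\{0,1\}$. Let moving $x$ to $x'$ cost $|x-x'|$, with labels fixed, and let $\mathcal T=\mathcal Q$. For every $m$ there is a class $\mathfrak C$ of VC dimension one with the following property. For any rule that selects a member of $\mathfrak C$ from $m$ examples, there is a source for which $\mathfrak C$ has a valid member, but the selected member is invalid with probability at least $1/5$.*

In this example each predictor errs on its own private set of perturbed points. No point is an error for two predictors, which suggests averaging them.

## 5 Bagged Prediction Sets for OOD Data

### 5.1 Target Distribution Set and Worst-Case Risk

We first record two known reductions. Define
$$\omega(b)=\sup\{a: D_f(\mathrm{Ber}(a)\Vert\mathrm{Ber}(b))\le\rho\},\qquad\beta=\sup\{b:\omega(b)\le\alpha\}.$$
We assume throughout that $\alpha\in(0,1)$ and $\beta>0$. The following is the level correction of Cauchois et al. (2024) and Zou and Liu (2024).

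**Lemma 3.** *If $R(h)\le\beta$, then $h$ is valid. The converse holds when $h$ is $\{0,1\}$-valued.*

The second reduction is transport duality (Blanchet and Murthy 2019), stated for a convex hull of sources. Let
$$\varphi(h,\gamma;z)=\sup_{z':\,c(z,z')<\infty}\big[h(z')-\gamma\,c(z,z')\big]\in[0,1].$$

**Lemma 4.** *For every $h:\mathcal Z\to[0,1]$,*
$$R(h)=\min_{\gamma\in[0,1]}\ \max_{j\in[k]}\ \big[\gamma+\mathbb E_{S_j}\varphi(h,\gamma;Z)\big].$$

### 5.2 Generalization from Empirical Source Distributions

The supremum in $\varphi$ can make the class of functions $\varphi(h,\gamma;\cdot)$ arbitrarily complex, even when $h$ ranges over a simple class. The next lemma moves this supremum outside the Rademacher average.

**Lemma 5 (Leave-one-out inequality).** *Let $\Theta$ be a convex set. For $i\in[N]$, let $\varphi_i=\sup_{\psi\in\Psi_i}\psi$ be finite, where $\Psi_i$ is a family of convex functions on $\Theta$. Assign an arbitrary $\theta_A\in\Theta_0\subseteq\Theta$ to each $A\subseteq[N]$. For uniformly random $A$, put*
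$$a_i=\varphi_i\big(\mathbb E[\theta_A\mid i\notin A]\big),\qquad b_i=\mathbb E[\varphi_i(\theta_A)\mid i\in A].$$
*Then for every $I\subseteq[N]$,*
$$\sum_{i\in I}(a_i-b_i)\le2\sup_{\psi_i\in\Psi_i}\ \mathbb E\sup_{\theta\in\Theta_0}\sum_{i\in I}\sigma_i\psi_i(\theta).$$

Let $\mathcal H$ be a class of $[0,1]$-valued functions. A *base rule* maps each unordered collection of rows, possibly empty, to a member of $\mathcal H$. We write $h_A$ for its output on the rows in $A$. The *bagged* function is
$$\bar h=\frac2m\sum_{t=m/2+1}^m\mathbb E_{A\subseteq[t-1]}\,h_A.\tag{1}$$
For a statistic $V_A$ of the subsamples, define
$$\langle V_A\rangle=\frac2m\sum_{t=m/2+1}^m\mathbb E_{A\subseteq[t]}\Big[\frac{2|A|}{t}V_A\Big].$$
The weights in this average sum to one. Finally, for $\tau\ge0$ let
$$K(\tau)=\max_{0\le n\le m}\big[2\mathfrak R_{\mathcal H}(n)+4\sqrt n-\tau n\big].$$

**Theorem 6 (Bagging generalizes out of distribution).** *Fix any cost, any sources and any base rule. Let $\tau\ge0$, $\lambda\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
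$$R\big((\bar h-\tau)_+\big)\le(1+5\lambda)\big\langle\widehat R_A(h_A)\big\rangle+\frac{5K(\tau)}m+\frac{25\log(2k/\delta)}{\lambda m}.$$

**Remark 1.** If $\mathfrak R_{\mathcal H}(n)\le C\sqrt{dn}$, then
$$K(0)\le C\sqrt{dm},\qquad K(\tau)\le Cd/\tau\quad(\tau>0).\tag{2}$$
Subtracting $\tau$ discards the errors made by only a small fraction of the subsamples. This removes the logarithmic factor that ordinary empirical risk minimization incurs when the risk is small.

For a single comparator, the empirical worst-case risk is easy to control.

**Proposition 7.** *Fix $h:\mathcal Z\to[0,1]$ and $\lambda\in(0,1]$. With probability at least $1-\delta$,*
$$\Big\langle\big(\widehat R_A(h)-(1+\lambda)R(h)\big)_+\Big\rangle\le\frac{8\log(2k/\delta)}{\lambda m}.$$

### 5.3 Coverage and Size Guarantees

Given $\epsilon\in(0,1)$, set $\tau=\epsilon/20$ and
$$\mathcal H=\big\{(x,y)\mapsto s\,\mathbb I\{y\notin\mathcal C(x)\}:\ \mathcal C\in\mathfrak C,\ s\in[0,1]\big\}.$$
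Our predictor is built in three steps.

1. For each nonempty $A$, let $h_A$ minimize $\widehat R_A(\mathrm{vol}_h)$ to within $\tau$, among all $h\in\mathcal H$ with $\widehat R_A(h)\le(1-6\tau)\beta$. The choice $h=0$ is always feasible. Put $h_\emptyset=0$.
2. Form $\bar h$ by (1) and use it as a nonconformity score.
3. Draw $U$ uniformly from $[0,1]$ and output
$$\widehat{\mathcal C}(x)=\{y:\bar h(x,y)\le\tau+U\}.$$

The exclusion function of $\widehat{\mathcal C}$ is $\hat h=(\bar h-\tau)_+$.

**Theorem 8 (Valid sets of nearly minimal size).** *There is an absolute constant $C$ such that, whenever*
$$m\ge C\,\frac{d+\log(k/\delta)}{\beta\epsilon^2},$$
*the following hold for every cost and all sources.*

1. *For every $T\in\mathcal T$, $\mathbb P\big(Y\in\widehat{\mathcal C}(X)\big)\ge1-\alpha$, where the probability is over the source examples, $U$ and $(X,Y)\sim T$.*
2. *With probability at least $1-\delta$ over the source examples, $\hat h$ is valid and $\mathrm{Size}(\hat h)\le\mathrm{OPT}+\epsilon$.*

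The second statement covers all targets simultaneously, including those chosen after seeing $\hat h$. The sample size is already necessary in the absence of shift.

**Theorem 9 (Lower bound).** *Suppose that $\mathcal T=\mathcal Q=\mathcal{CH}(S_1,\dots,S_k)$ and $\beta=\alpha$. Let $\alpha,\delta\le1/8$, $\epsilon\le1/100$ and $d,k\ge1$. There is a class $\mathfrak C$ of VC dimension $d$ such that any method satisfying statement 2 of Theorem 8 for all sources needs*
$$m\ge\frac1C\cdot\frac{d+\log(k/\delta)}{\alpha\epsilon^2}.$$

### 5.4 Examples

**Example 1 ($f$-divergence).** If $c=\infty$ off the diagonal, then $\mathcal T$ is the target set of Zou and Liu (2024). The threshold sets of a fixed score form a class with $d=1$. Theorem 8 allows the score itself to be learned, and it certifies the size.

**Example 2 (Wasserstein distance).** On any metric space, $c=(\mathrm{dist}/r)^p$ gives the $p$-Wasserstein neighborhood of radius $r$ around the convex hull. With no further perturbation, $\beta=\alpha$. The sample size does not depend on $p$, $r$ or the metric.

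**Example 3 (Adversarial perturbation with contamination).** Let $c(z,z')=0$ when $z'$ is an allowed perturbation of $z$, and $c(z,z')=\infty$ otherwise. Let $D_f$ be total variation, with $\rho<\alpha$. Every test point may be perturbed, and a fraction $\rho$ may then be replaced arbitrarily. Here $\beta=\alpha-\rho$.

## 6 Further Consequences

We first return to the usual objective of OOD generalization, the worst-case risk.

**Corollary 10 (Arbitrary losses).** *Let $\mathcal H$ be any class of $[0,1]$-valued loss functions, and let $h_A$ minimize $\widehat R_A$ over $\mathcal H$ to within $1/m$. For every cost, with probability at least $1-\delta$,*
$$R(\bar h)\le\inf_{h\in\mathcal H}R(h)+\frac{10\,\mathfrak R_{\mathcal H}(m)}m+C\sqrt{\frac{\log(4k/\delta)}m}.$$

The function $\bar h$ is the loss of the randomized predictor that draws a subsample and uses the model fitted on it. If the loss is convex in the prediction, the deterministic averaged model satisfies the same bound.

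For binary classification we can obtain both a deterministic predictor and the sharp dependence on the optimal risk. For $g:\mathcal X\to\{0,1\}$, write $h_g(x,y)=\mathbb I\{g(x)\ne y\}$.

**Theorem 11 (Robust classification).** *Let $k=1$, and let $c$ be infinite between examples with different labels. Let $\mathcal G$ be a class of classifiers with VC dimension at most $d$, and let $R^\star=\inf_{g\in\mathcal G}R(h_g)$. From $2m$ examples, and without knowing $R^\star$, one can construct a deterministic classifier $\hat g$ such that, with probability at least $1-\delta$,*
$$R(h_{\hat g})\le R^\star+C\big(\sqrt{R^\star\Delta}+\Delta\big).$$
*Here $\Delta=(d+\log(1/\delta))/m$ if $c$ takes values in $\{0,\infty\}$, and $\Delta=(d+\log(m/\delta))/m$ for a general cost.*

For adversarial perturbations, this matches the lower bounds for ordinary classification (Devroye, Györfi, and Lugosi 1996). In particular, the worst-case agnostic sample complexity of adversarially robust learning is $\Theta((d+\log(1/\delta))/\epsilon^2)$. With no perturbation, we recover the rate of Mathiasen, Qian, and Zhivotovskiy (2026).

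Lemma 5 also applies to every convex loss, since a convex function is a supremum of affine ones. Let $\mathcal W$ be a convex subset of a vector space. Let $\mathcal L=-\mathcal L$ be a set of linear functionals that are uniformly bounded on $\mathcal W$. Call $F:\mathcal W\to\mathbb R$ *admissible* if it has a subgradient in $\mathcal L$ at every point. A learner observes $n$ i.i.d. admissible functions and outputs a point of $\mathcal W$. Let $\mathcal E_n$ be the minimax expected excess risk over all distributions of admissible functions, and put
$$r_n=\sup_{u_1,\dots,u_n\in\mathcal L}\ \mathbb E\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\sigma_iu_i(w).$$

**Theorem 12 (Stochastic convex optimization).** *For all $\mathcal W$, $\mathcal L$ and $n$,*
$$r_n/8\le\mathcal E_n\le2r_n.$$
*The lower bound holds already for linear losses. The upper bound is obtained by averaging empirical risk minimizers over all subsets of the sample.*

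For 1-Lipschitz convex losses on the unit ball of a normed space, the rate is therefore determined by Rademacher averages in the dual norm. No smoothness or uniform convexity of the norm is needed.

## 7 Discussions

### 7.1 The Scope of the Results

The cost and the radius $\rho$ remain inputs, as the radius is in Zou and Liu (2024). Coverage holds over $\mathcal T$, while size is measured over $\mathcal Q$; the two sets coincide for pure transport shifts. Theorem 9 shows that Theorem 8 is optimal as a guarantee for all shift models, although a particular model may be easier. Our sets use a randomized threshold. The results are statistical: the exact average (1) has exponentially many terms, and we make no claim about running time. We do not know whether the $\log m$ term for general costs in Theorem 11 is necessary.

### 7.2 The Difference in Proof Techniques

Zou and Liu (2024) control one distribution function per source. Uniform convergence and compression arguments control the robust loss of every possible output. We only control one perturbation per example, namely the worst one for the average that leaves this example out. That perturbation does not depend on the random subsample, so the indicators of membership in the subsample act as Rademacher signs on a fixed set of points.

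The passage from leave-one-out bounds to high-probability bounds, through an average over prefixes and two martingales, is due to Aden-Ali et al. (2023). Derandomizing a vote by a validated threshold is also a known device, and the lower bound in Theorem 12 uses the standard hidden-sign argument (see Sridharan 2012).

## 8 Conclusion

Valid prediction sets of nearly minimal size can be learned under arbitrary transport shifts of several sources, from the number of examples that is already necessary without shift. An additional $f$-divergence perturbation only changes the effective miscoverage level. Selecting one predictor cannot achieve this, but bagging can. The same inequality gives the optimal rates of agnostic adversarially robust classification and of stochastic convex optimization.

## A Proofs

### A.1 Proof of Proposition 2

Let $M=10m$ and $x_i=3i/\alpha$ for $i\in[M]$. For each $B\subset[M]$ of size $M/2$ and each $i\in B$, choose a point $x_{i,B}\in(x_i,x_i+1)$, with all these points distinct. Let $\mathcal C_B(x)=\{1\}$ if $x=x_{i,B}$ for some $i\in B$, and $\mathcal C_B(x)=\{0\}$ otherwise. These predictors differ from the constant $\{0\}$ on disjoint sets, so their VC dimension is one.

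Draw $B^\star$ uniformly, and let the source be uniform on $\{(x_i,0):i\notin B^\star\}$. Moving a source point to an error of $\mathcal C_{B^\star}$ costs at least $1/\alpha$, so $\mathcal C_{B^\star}$ is valid.

Suppose the rule selects $\mathcal C_B$. Moving $x_i$ to $x_{i,B}$ for all $i\in B\setminus B^\star$ stays within the budget and gives miscoverage $V=2|B\setminus B^\star|/M$. Given the sample, each $i$ lies outside $B^\star$ with probability at least $(M/2-m)/M=2/5$. Hence $\mathbb EV\ge2/5$, and since $V\le1$, we get $\mathbb P(V>1/4)\ge1/5$. The same bound holds for some fixed $B^\star$. ∎

### A.2 Proof of Lemma 3

By joint convexity of $D_f$, the function $\omega$ is concave. It satisfies $b\le\omega(b)\le1$, so it is nondecreasing, and it is continuous on $(0,1)$. Thus $\omega(\beta)\le\alpha$.

Suppose that $R(h)\le\beta$, and that $D_f(T\Vert Q)\le\rho$ with $Q\in\mathcal Q$. Data processing through the kernel $z\mapsto\mathrm{Ber}(h(z))$ gives $\mathbb E_Th\le\omega(\mathbb E_Qh)\le\alpha$.

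Conversely, let $h$ be $\{0,1\}$-valued, with $b=\mathbb E_Qh>\beta$ for some $Q\in\mathcal Q$. If $b=1$, then $Q$ itself violates validity. Otherwise there is $a>\alpha$ with $D_f(\mathrm{Ber}(a)\Vert\mathrm{Ber}(b))\le\rho$. Reweight $Q$ by $a/b$ on $\{h=1\}$ and by $(1-a)/(1-b)$ elsewhere. The result lies in $\mathcal T$ and has miscoverage $a$. ∎

### A.3 Proof of Lemma 4

For any admissible coupling, $h(Z')\le\varphi(h,\gamma;Z)+\gamma c(Z,Z')$ almost surely. Taking expectations proves "$\le$" for every $\gamma$.

For the converse, let $G(s)$ be the worst-case risk with transport budget $s\ge0$. The couplings whose first marginal lies in the convex hull form a convex set. So $G$ is concave and nondecreasing, with values in $[0,1]$. Let $\gamma\ge0$ be a supergradient of $G$ at $1$. From $0\le G(0)\le G(1)-\gamma$ we get $\gamma\le1$.

Every coupling with first marginal $S_j$ and finite expected cost $s$ satisfies
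$$\mathbb E[h(Z')-\gamma c(Z,Z')]\le G(s)-\gamma s\le G(1)-\gamma.$$
For each $z$, choose a point attaining $\varphi(h,\gamma;z)$ to within $\eta$. Move $z$ there if this costs at most $M$, and leave it in place otherwise. Letting $M\to\infty$ and then $\eta\to0$ gives $\gamma+\mathbb E_{S_j}\varphi(h,\gamma;Z)\le G(1)=R(h)$. ∎

### A.4 Proof of Lemma 5

Fix $\eta>0$. Choose $\psi_i\in\Psi_i$ with $\psi_i(\mathbb E[\theta_A\mid i\notin A])\ge a_i-\eta$. These choices do not depend on the realization of $A$. Put $\sigma_i=1$ if $i\notin A$ and $\sigma_i=-1$ otherwise. Jensen's inequality and $\psi_i\le\varphi_i$ give
$$a_i-\eta-b_i\le\mathbb E[\psi_i(\theta_A)\mid i\notin A]-\mathbb E[\psi_i(\theta_A)\mid i\in A]=2\,\mathbb E[\sigma_i\psi_i(\theta_A)].$$
Sum over $i\in I$, bound the sum inside the expectation by its supremum over $\Theta_0$, and let $\eta\to0$. ∎

### A.5 Proof of Theorem 6

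We use the multiplicative Chernoff bounds for adapted sequences.

**Lemma 13.** *Let $X_t\in[0,2]$ be a finite adapted sequence, and let $\mu_t$ be the conditional mean of $X_t$ given the past. For $\lambda\in(0,1]$ and $L>0$, each of the following holds with probability at least $1-e^{-L}$:*
$$\sum X_t\le(1+\lambda)\sum\mu_t+\frac{2L}\lambda,\qquad\quad\sum\mu_t\le(1+\lambda)\Big(\sum X_t+\frac{2L}\lambda\Big).$$

*Proof.* We have $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. By convexity of the exponential, conditionally on the past,
$$\mathbb Ee^{\lambda X_t/2}\le e^{\lambda(1+\lambda)\mu_t/2},\qquad\mathbb Ee^{-\lambda X_t/2}\le e^{-\lambda\mu_t/(2+2\lambda)}.\tag{3}$$
Apply Markov's inequality to the two resulting supermartingales. ∎

Apply Lemma 4 to $h_A$ and the empirical sources on $A$. Let $\gamma_A$ be a minimizer, chosen without regard to the order of the rows, and put $\gamma_\emptyset=0$. Write $\theta_A=(h_A,\gamma_A)$. For every $j$,
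$$\sum_{i\in A}\big[\gamma_A+\varphi(\theta_A;Z_{ji})\big]\le|A|\,\widehat R_A(h_A).\tag{4}$$
For $J\subseteq[m]$, let $\bar\theta_J=\mathbb E_{A\subseteq J}\theta_A$. For $\theta=(h,\gamma)$, define
$$\ell(\theta,z)=\gamma+\big(\varphi(\theta;z)-\tau\big)_+\in[0,2].$$
This function is convex in $\theta$.

**Step 1: a deterministic leave-one-out bound.** Fix $j$, $t\le m$ and the data. Since $0\le h\le1$ and $c(z,z)=0$,
$$\varphi(h,\gamma;z)=\sup_{z':\,c(z,z')<\infty}\big[h(z')-\min\{1,\gamma c(z,z')\}\big].$$
Indeed, every term changed by the truncation remains nonpositive, while the term $z'=z$ is nonnegative. Each term in brackets is convex in $(h,\gamma)$. We apply Lemma 5 with these terms as $\Psi_i$, with $N=t$, $\varphi_i=\varphi(\cdot\,;Z_{ji})$ and $\Theta_0=\mathcal H\times[0,1]$.

Let $|I|=n$, and fix destinations $z_i'$ with costs $c_i$. The terms $h(z_i')$ contribute at most $\mathfrak R_{\mathcal H}(n)$ to the Rademacher average. Now order $I$ by decreasing $c_i$. For every $\gamma$, the vector $(\min\{1,\gamma c_i\})_{i\in I}$ is a convex combination of indicators of initial segments, including the empty one. By Doob's inequality, these vectors contribute at most $2\sqrt n$. Hence
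$$\sum_{i\in I}(a_i-b_i)\le2\mathfrak R_{\mathcal H}(n)+4\sqrt n.$$
Take $I=\{i:a_i-b_i>\tau\}$. Since $b_i\ge0$,
$$\sum_{i\le t}(a_i-\tau)_+\le\sum_{i\le t}b_i+\sum_{i\le t}(a_i-b_i-\tau)_+\le\sum_{i\le t}b_i+K(\tau).\tag{5}$$

Next let $a_i'=\mathbb E[\gamma_A\mid i\notin A]$ and $b_i'=\mathbb E[\gamma_A\mid i\in A]$. We use $\gamma_A\in[0,1]$, $\operatorname{Var}|A|=t/4$, and $(u-v)_+\le u^2/(4v)$ for $v>0$. These give
$$\begin{aligned}\sum_{i\le t}\big[a_i'-(1+\lambda)b_i'\big]&=2\,\mathbb E\big[\gamma_A\big(t-(2+\lambda)|A|\big)\big]\\&\le2\,\mathbb E\Big((2+\lambda)\big(\tfrac t2-|A|\big)-\tfrac{\lambda t}2\Big)_+\le\frac{(2+\lambda)^2}{4\lambda}\le\frac2\lambda.\end{aligned}\tag{6}$$
By (4), $\sum_{i\le t}(b_i+b_i')\le2\,\mathbb E_{A\subseteq[t]}[|A|\widehat R_A(h_A)]$. Adding (5) and (6), we obtain
$$\Lambda_t:=\frac1t\sum_{i\le t}\ell\big(\bar\theta_{[t]\setminus\{i\}},Z_{ji}\big)\le(1+\lambda)\,\mathbb E_{A\subseteq[t]}\Big[\frac{2|A|}t\widehat R_A(h_A)\Big]+\frac{K(\tau)+2/\lambda}t.\tag{7}$$

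**Step 2: two martingales.** For $m/2<t\le m$, put $X_t=\ell(\bar\theta_{[t-1]},Z_{jt})$. Given the first $t-1$ rows, its mean is $\mu_{jt}=\mathbb E_{Z\sim S_j}\ell(\bar\theta_{[t-1]},Z)$.

Let $\mathcal F_t$ be generated by the unordered collection of the first $t$ rows and by the rows $t+1,\dots,m$. These $\sigma$-fields increase as $t$ decreases, and $X_t$ is $\mathcal F_{t-1}$-measurable. The rows are exchangeable and the base rule ignores their order, so $\mathbb E[X_t\mid\mathcal F_t]=\Lambda_t$.

Let $L=\log(2k/\delta)$. Apply the first bound of Lemma 13 backward in time and the second forward in time. With probability at least $1-\delta/k$,
$$\sum_t\mu_{jt}\le(1+\lambda)^2\sum_t\Lambda_t+(1+\lambda)\frac{4L}\lambda.$$
Insert (7), and use $t>m/2$, $\lambda\le1/2$, $(1+\lambda)^3\le1+5\lambda$ and $L\ge\log2$. By a union bound, with probability at least $1-\delta$,
$$\max_j\frac2m\sum_t\mu_{jt}\le(1+5\lambda)\big\langle\widehat R_A(h_A)\big\rangle+\frac{5K(\tau)}m+\frac{25L}{\lambda m}.\tag{8}$$

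**Step 3: the worst-case risk.** Let $\bar\theta=(\bar h,\bar\gamma)$ be the average of $\bar\theta_{[t-1]}$ over $m/2<t\le m$. Costs are nonnegative, so
$$\varphi\big((\bar h-\tau)_+,\bar\gamma;z\big)\le\big(\varphi(\bar\theta;z)-\tau\big)_+.$$
Lemma 4 and the convexity of $\ell$ now give
$$R\big((\bar h-\tau)_+\big)\le\max_j\mathbb E_{S_j}\ell(\bar\theta,Z)\le\max_j\frac2m\sum_t\mu_{jt}.$$
Together with (8), this proves the theorem. ∎

### A.6 Proof of Proposition 7

Let $\gamma$ attain the minimum in Lemma 4 for $h$. The variables $X_{ji}=\gamma+\varphi(h,\gamma;Z_{ji})$ lie in $[0,2]$ and have mean at most $R(h)$. Lemma 4 for the empirical sources gives $|A|\widehat R_A(h)\le\max_j\sum_{i\in A}X_{ji}$.

Put $M_A=|A|\,(\widehat R_A(h)-(1+\lambda)R(h))_+$, with $M_\emptyset=0$. By (3), $\mathbb Ee^{\lambda M_A/2}\le1+k\le2k$ for each fixed $A$. By Jensen's inequality, the same bound holds for the average $\bar M=\frac2m\sum_t\mathbb E_{A\subseteq[t]}M_A$. Hence $\bar M\le2\log(2k/\delta)/\lambda$ with probability at least $1-\delta$. The quantity in the proposition is at most $4\bar M/m$. ∎

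### A.7 Proof of Theorem 8

The class $\mathcal H$ lies in the convex hull of a class of VC dimension at most $d+1$, so $\mathfrak R_{\mathcal H}(n)\le C\sqrt{dn}$. Moving the integral over $\nu$ outside the supremum gives the same bound for $\{\mathrm{vol}_h:h\in\mathcal H\}$. Let $L=\log(8k/\delta)$. By (2) and the assumption on $m$, both classes satisfy
$$\frac{5K(\tau)}m+\frac{25(L+1)}{\tau m}\le\tau\beta,\qquad\quad\frac{5K(0)}m+\frac{25L}{\tau m}\le\tau.\tag{9}$$
We use Theorem 6 twice and Proposition 7 twice, each time with $\lambda=\tau$ and failure probability $\delta/4$.

**Coverage.** Every nonempty $A$ has $\widehat R_A(h_A)\le(1-6\tau)\beta$. Theorem 6 and (9) give
$$R(\hat h)\le(1+5\tau)(1-6\tau)\beta+\tau\beta\le\beta.$$
So $\hat h$ is valid by Lemma 3.

Theorem 6 holds for the same predictor at every confidence level. Integrating its tail bound gives
$$\mathbb ER(\hat h)\le(1-\tau)\beta+\frac{5K(\tau)}m+\frac{25(\log(2k)+1)}{\tau m}\le\beta.$$
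Thus the function $z\mapsto\mathbb E\hat h(z)$ has worst-case risk at most $\beta$. Applying Lemma 3 to this function proves statement 1.

**Size.** Let $h^\star$ be the exclusion function of a valid member of $\mathfrak C$, or of the trivial predictor, with $\mathrm{Size}(h^\star)\le\mathrm{OPT}+\tau$. By Lemma 3, $R(h^\star)\le\beta$. Define
$$D_A=\big(\widehat R_A(h^\star)-(1+\tau)\beta\big)_+,\qquad s_A=\frac{(1-6\tau)\beta}{(1+\tau)\beta+D_A}.$$
Then $s_Ah^\star$ is feasible on $A$, and $1-s_A\le7\tau+D_A/\beta$. Since $\mathrm{vol}_{s_Ah^\star}\le\mathrm{vol}_{h^\star}+1-s_A$,
$$\widehat R_A(\mathrm{vol}_{h_A})\le\widehat R_A(\mathrm{vol}_{h^\star})+8\tau+D_A/\beta.$$
Proposition 7 and (9) give $\langle D_A\rangle\le\tau\beta$ and $\langle\widehat R_A(\mathrm{vol}_{h^\star})\rangle\le\mathrm{Size}(h^\star)+2\tau$. Therefore
$$\big\langle\widehat R_A(\mathrm{vol}_{h_A})\big\rangle\le\mathrm{Size}(h^\star)+11\tau.$$
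Apply Theorem 6 with threshold $0$ to the base rule $A\mapsto\mathrm{vol}_{h_A}$, whose bagged function is $\mathrm{vol}_{\bar h}$. The average training risk is at most $1$, so (9) gives $\mathrm{Size}(\bar h)\le\mathrm{Size}(h^\star)+17\tau$. Finally, $\hat h\ge\bar h-\tau$, so $\mathrm{Size}(\hat h)\le\mathrm{OPT}+19\tau\le\mathrm{OPT}+\epsilon$. ∎

### A.8 Proof of Theorem 9

Let $\mathcal X=[d]\times\{\pm1\}$ and $\mathcal Y=\{0,1\}$, with $\nu$ uniform. For $v\in\{\pm1\}^d$, call $(l,b)$ *good* if $b=v_l$ and *bad* otherwise. Let $\mathcal C_v$ output $\{0\}$ at good points and $\{0,1\}$ at bad points. This class has VC dimension $d$. Put $\eta=100\epsilon\le1$. The testing inequalities used below are standard (Tsybakov 2009, Chapter 2).

**The term $d$.** Let $X$ be uniform in every source. In $S_1$, let $\mathbb P(Y=1\mid X)$ equal $2\alpha$ at good points and $2\alpha(1+\eta)$ at bad points. In the other sources let $Y=0$. Then $\mathcal C_v$ is valid and has size $3/4$. For a predictor $h$, put
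$$p=\mathbb E\big[h(X,1)\mathbb I\{X\text{ good}\}\big],\qquad q=\mathbb E\big[h(X,1)\mathbb I\{X\text{ bad}\}+h(X,0)\big].$$
Since $\mathbb P(Y=0\mid X)\ge2\alpha(1+\eta)$, validity implies $p+(1+\eta)q\le1/2$. Size at most $3/4+\epsilon$ implies $p+q\ge1/2-2\epsilon$. Together these give $q\le0.02$ and $p\ge0.46$.

Estimate $v_l$ by the $b$ that maximizes $h((l,b),1)$. At a wrongly estimated coordinate, $1-h((l,v_l),1)+h((l,-v_l),1)\ge1$. So when the method succeeds, the fraction of wrong coordinates is at most $1-2p+2q\le0.12$. Its expectation is therefore below $1/4$ for every $v$.

By Assouad's lemma, two neighboring values of $v$ must give data distributions at total variation distance at least $1/2$. Their Kullback–Leibler divergence is at most $4m\alpha\eta^2/d$. Pinsker's inequality gives $m\ge d/(8\alpha\eta^2)$.

**The term $\log(k/\delta)$.** Let every source have $X=x_0$, a fixed point. Under the null hypothesis, $\mathbb P(Y=1)=\alpha$ in all sources, so $\mathrm{OPT}=1/2$. Under alternative $j$, this probability is raised to $\alpha(1+\eta)$ in source $j$. Validity then forces $h(x_0,0)+h(x_0,1)\le1/(1+\eta)$, so the size is at least $1/2+\eta/4$.

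The event that the output has size at most $1/2+\epsilon$ thus has probability at least $1-\delta$ under the null, and at most $\delta$ under each alternative. The $\chi^2$-divergence for one changed example is at most $2\alpha\eta^2$. The Bretagnolle–Huber inequality gives $2m\alpha\eta^2\ge\log(1/(4\delta))$.

The uniform mixture of the alternatives has $\chi^2$-divergence at most $(e^{2m\alpha\eta^2}-1)/k$ from the null. Their total variation distance is at least $3/4$, so this divergence is at least $1$. Hence $2m\alpha\eta^2\ge\log(k+1)$. Combining the three bounds proves the theorem. ∎

### A.9 Proof of Corollary 10

Let $L=\log(4k/\delta)$ and $\lambda=\sqrt{L/m}$. We may assume $\lambda\le1/2$, since otherwise the claim is trivial. Choose $h^\star\in\mathcal H$ with risk within $1/m$ of the infimum. By Proposition 7, with probability at least $1-\delta/2$,
$$\big\langle\widehat R_A(h_A)\big\rangle\le\big\langle\widehat R_A(h^\star)\big\rangle+1/m\le R(h^\star)+9\lambda+1/m.$$
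Apply Theorem 6 with $\tau=0$ and failure probability $\delta/2$, noting that $K(0)=2\mathfrak R_{\mathcal H}(m)+4\sqrt m$. ∎

### A.10 Proof of Theorem 11

We need a local form of the DKW inequality.

**Lemma 14.** *Consider a finite family of nested events, and let $\widehat P$ be the empirical measure of $m$ draws from $P$. Let $a\in(0,1]$, $L\ge1$ and $\eta=C(\sqrt{aL/m}+L/m)$. With probability at least $1-4e^{-L}$, every event $E$ in the family satisfies $|\widehat P(E)-P(E)|\le\eta$ if $P(E)\le a$, and $\widehat P(E)\ge a-\eta$ otherwise.*

*Proof.* The events have the same joint law as the events $\{V\le P(E)\}$, where $V$ is uniform on $[0,1]$. Let $N(p)$ count the draws with $V\le p$. Bernstein's inequality gives $|N(a)-ma|\le\sqrt{2maL}+L$. Conditionally on $N(a)$, the DKW inequality (Massart 1990) gives
$$\sup_{p\le a}|N(p)-pN(a)/a|\le\sqrt{N(a)L/2}.$$
Each bound fails with probability at most $2e^{-L}$. Together they prove the first claim, and monotonicity of $N$ proves the second. ∎

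We may assume $\Delta\le1$. Write $L_\gamma(g)=\mathbb E\varphi(h_g,\gamma;Z)$. By Lemma 4, $R(h_g)=\min_\gamma[\gamma+L_\gamma(g)]$. Let $\Gamma=\{0\}$ if $c$ takes values in $\{0,\infty\}$, and $\Gamma=\{0,1/m,\dots,1\}$ otherwise. The function $L_\gamma$ is nonincreasing in $\gamma$, and it is constant in the first case. So there are $g^\star\in\mathcal G$ and $\gamma^\star\in\Gamma$ with
$$\gamma^\star+L_{\gamma^\star}(g^\star)\le R^\star+2\Delta.\tag{10}$$

**The construction.** Attach an independent uniform variable $s\in[0,1]$ to each example. For $\gamma\in\Gamma$, call $x'$ *reachable* from $(x,y,s)$ if $c((x,y),(x',y))$ is finite and $\gamma\,c((x,y),(x',y))\le s$. Then $L_\gamma(g)$ is the probability that $g$ misclassifies some reachable point. In other words, it is the worst-case risk for a $\{0,\infty\}$-valued cost on the enlarged space.

On subsets of the first $m$ examples, minimize the empirical version of $L_\gamma$ over $\mathcal G$. Let $v_\gamma(x)$ be the average (1) of the resulting classifiers. Its loss function is $\bar h(x,y)=|v_\gamma(x)-y|$. For $u\in[0,1]$, put $g_{\gamma,u}=\mathbb I\{v_\gamma>u\}$ and
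$$J(\gamma,u)=\gamma+L_\gamma(g_{\gamma,u})\ge R(h_{g_{\gamma,u}}).$$
We output the $g_{\gamma,u}$ that minimizes the empirical version of $J$ on the other $m$ examples.

**A good threshold exists.** Let $B=R^\star+\Delta$ and $\tau=\lambda=\frac14\sqrt{\Delta/B}$. These values are used only in the analysis. Fix $\gamma=\gamma^\star$, and let $H$ be the supremum of $\bar h$ over the points reachable from a fresh example. Theorem 6, Proposition 7 and (2) show that, with probability at least $1-\delta/2$,
$$\mathbb E(H-\tau)_+\le(1+C\tau)L_{\gamma^\star}(g^\star)+C\Delta/\tau.$$

If the fresh label is $0$, an error of $g_{\gamma^\star,u}$ at a reachable point requires $u<H$. If the label is $1$, it requires $u\ge1-H$. In both cases, such thresholds occupy length at most $(H-\tau)_+$ within $[\tau,1-\tau]$. Averaging over this interval, some $u^\star$ satisfies
$$L_{\gamma^\star}(g_{\gamma^\star,u^\star})\le\frac{\mathbb E(H-\tau)_+}{1-2\tau}.$$
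With (10), this gives
$$J(\gamma^\star,u^\star)\le R^\star+C\sqrt{B\Delta}\le C_1B\tag{11}$$
for an absolute constant $C_1$.

**Validation finds one.** Condition on the first $m$ examples. For each $\gamma$ and each label, the error events are nested in $u$. There are finitely many of them, because $v_\gamma$ takes finitely many values. Apply Lemma 14 to these $2|\Gamma|$ families, with $L=\log(16|\Gamma|/\delta)$ and $a=\min\{1,C_2B\}$, where $C_2\ge\max\{1,C_1\}$. All its conclusions hold with probability at least $1-\delta/2$, and
$$\eta\le C\sqrt{C_2B\Delta}\le C\sqrt{C_2}\,B.$$

By (11), both error events of $(\gamma^\star,u^\star)$ have probability at most $a$. Its empirical objective is therefore at most $C_1B+2\eta$. A pair with an error event of probability greater than $a$ has empirical objective at least $C_2B-\eta$. This is larger once $C_2$ is a sufficiently large constant, so no such pair is selected. The selected pair thus satisfies
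$$J\le J(\gamma^\star,u^\star)+4\eta\le R^\star+C\sqrt{B\Delta}.$$
Finally, $\sqrt{B\Delta}\le\sqrt{R^\star\Delta}+\Delta$. ∎

### A.11 Proof of Theorem 12

**Upper bound.** Subtracting its value at a fixed point makes each admissible function uniformly bounded, and it changes neither minimizers nor excess risks. Let $F_1,\dots,F_N$ be i.i.d., with $N=n+1$. Let $w_A$ minimize $\sum_{i\in A}F_i$ to within $\eta$, by a rule that ignores the order of the functions. The learner outputs $\hat w=\mathbb E_{A\subseteq[n]}w_A$.

Each $F_i$ is the supremum of its supporting affine functions with linear parts in $\mathcal L$. Constant terms do not affect a Rademacher average, so Lemma 5 gives $\sum_ia_i\le\sum_ib_i+2Nr_N$. For any fixed $w\in\mathcal W$,
$$\sum_ib_i=2\,\mathbb E_{A\subseteq[N]}\sum_{i\in A}F_i(w_A)\le\sum_iF_i(w)+2\eta.$$
By exchangeability, each $\mathbb Ea_i$ equals the expected risk of $\hat w$. So the expected excess risk is at most $2r_N+2\eta/N$. An average of $N$ terms is the mean of its $N$ leave-one-out averages, which shows that $r_N\le r_n$. Let $\eta\to0$.

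**Lower bound.** Fix $u_1,\dots,u_n\in\mathcal L$, and let $r=\mathbb E\sup_w\frac1n\sum_i\sigma_iu_i(w)\ge0$. Draw hidden signs $\sigma_{il}$ for $i\in[n]$ and $l\in[8]$. Let the loss be $-\sigma_{il}u_i$, where $(i,l)$ is uniform. We also reveal to the learner the sampled indices and their signs.

The sums $\sum_l\sigma_{il}$ are independent and symmetric, with expected absolute value $35/16\ge2$. By Jensen's inequality applied to their absolute values, the expected optimal risk is at most $-2nr/(8n)=-r/4$.

Given the sample, the unobserved signs have mean zero. So the conditional expected risk of the learner's output is at least
$$-\frac1{8n}\sup_w\sum_{(i,l)\text{ observed}}\sigma_{il}u_i(w).$$
At most $n$ distinct pairs are observed, and the set of these pairs is independent of the signs. Adding independent signed terms cannot decrease an expected supremum, so the expectation of this expression is at least $-r_n/8$. The average excess risk is therefore at least $r/4-r_n/8$. Taking the supremum over $u_1,\dots,u_n$ gives $\mathcal E_n\ge r_n/8$. ∎
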